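# Minimax Regret of Combinatorial Categorized Bandits with User-Dependent Eligibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-stage recommender system, $N$ experts each rank the $M$ items of one category, and an aggregator learns which $K$ items to display. Chowdhury et al. [2023] showed that the aggregator's regret need not depend on $M$, and asked whether user context can be incorporated. We determine how far this is possible when the context decides only which items are eligible. We assume independent rewards and a horizon $T\ge N^2K^2\log(3M)$. For adversarial contexts, we prove that the minimax regret is
$$\min\Big\{\big(N^2K^2T^2\log(3M)\big)^{1/3},\ \big(N^3K^2MT^3\big)^{1/5},\ \big(N\min\{N,K\}MT\big)^{1/2}\Big\}$$
up to powers of $\log T$. The $T^{3/5}$ regime arises from having both many experts and many slots. For i.i.d. contexts this regime disappears, and the first term drops to $(NK^2T^2)^{1/3}$. The lower bounds come from one family of instances and are matched by polynomial-time algorithms.

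## 1 INTRODUCTION

Combinatorial bandits model an agent who repeatedly selects several items and learns from their rewards [Kveton et al., 2015]. In recommendation systems, these items often reach the agent through experts, each of whom ranks one category. Chowdhury et al. [2023] formalized this setting as *combinatorial categorized bandits*. When the rankings are correct, only the first $K$ items of each list matter. Their regret bound is therefore logarithmic in the horizon and free of the list length $M$. Their first open question is whether user context can be added to the model.

Consider a news page assembled from a sports list, a politics list, and so on. A reader may have seen some of the articles already, and others may be unavailable in her region or language. This is a very mild form of context: the rankings stay fixed and correct, and no mean reward changes. But the lists can no longer be trimmed, because any depth of one list may have to be compared with any depth of another.

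We determine what these comparisons cost. Our lower bounds also apply to every richer contextual model that can express eligibility.

### 1.1 OUR CONTRIBUTIONS

Let $L=\log(3M)$. We assume independent rewards and $T\ge N^2K^2L$. Define
$$\Phi_0=(NK^2T^2)^{1/3},\qquad \Phi_1=(N^2K^2T^2L)^{1/3},$$
$$\Phi_2=(N^3K^2MT^3)^{1/5},\qquad \Phi_3=(N\min\{N,K\}MT)^{1/2},$$
and let $\Phi=\min\{\Phi_1,\Phi_2,\Phi_3\}$.

**Lower bounds:** Every algorithm has worst-case regret $\Omega(\Phi/\log^{1/3}T)$ under adversarial contexts, and $\Omega(\min\{\Phi_0,\Phi_3\})$ under i.i.d. contexts (Theorem 3.1). The adversarial instance forces the agent to repeat its search for good experts many times at a single reward level.

**Matching algorithms:** The rates $\Phi$ and $\min\{\Phi_0,\Phi_3\}$ are attained within a factor $O(\log^2T)$ (Theorems 4.1 and 5.1). For long lists, adversarial contexts are thus harder than i.i.d. contexts by a factor $N^{1/3}$, up to logarithms.

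Ignoring logarithms and writing $T_0=M^3/(NK^4)$, the adversarial rate has three regimes.

| Horizon | Minimax regret |
|---|---|
| $T\le T_0$ | $(NKT)^{2/3}$ |
| $T_0\le T\le\min\{N,K\}^5\,T_0$ | $N^{3/5}K^{2/5}M^{1/5}T^{3/5}$ |
| $T\ge\min\{N,K\}^5\,T_0$ | $\sqrt{N\min\{N,K\}MT}$ |

The middle term can be polynomially smaller than both others. For $N=K=n$, $M=n^4$ and $T=n^{10}$, it equals $n^{7.8}$, while the other two equal $n^8$.

### 1.2 RELATED WORK

Bandits with changing availability are called sleeping bandits [Kleinberg et al., 2010]. If the rankings are ignored, our problem is a sleeping semi-bandit on $NM$ items, with worst-case rate $\sqrt{KNMT}$ up to logarithms; see Huang et al. [2026] for recent work. The rankings can be used generically by running exponential weights over a grid of sorted mean vectors. With the slate algorithm of Kale et al. [2010], this gives $O(K^{1/3}\Phi_1)$. In particular, for $K=1$ the upper bound $\Phi_1$ already follows from EXP4 [Auer et al., 2002].

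The exponent $2/3$ is familiar from monotone models. Chatterjee and Sen [2021] study isotonic contextual bandits with i.i.d. covariates and one pick per round. Ma and Cai [2026] study arm-specific single-index rewards with a constant number of arms. Kotłowski et al. [2016] solve online isotonic regression with full feedback. Our subject is the joint dependence on experts, slots and list length, which is where the $T^{3/5}$ regime and the separation between context models appear.

We borrow several techniques.

- The staircase of reward levels and the nested subdivision in Section 3 have counterparts in Kotłowski et al. [2016].
- Sweeping across an unknown threshold under one-sided feedback is an idea from apple tasting [Helmbold et al., 2000].
- Pooling observations over intervals is standard for shape-constrained confidence bands [Dümbgen, 2003].
- The boost in Section 4 is a form of inverse-gap weighting [Abe and Long, 1999, Foster and Rakhlin, 2020].
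- Section 5 uses the stability of exponential perturbations [Kalai and Vempala, 2005].

## 2 PROBLEM SETUP

There are $N\ge2$ disjoint lists of $M$ items, and $1\le K\le M$. Item $e=(i,j)$ has rank $j$ in list $i$. Its reward distribution is supported on $[0,1]$ and has unknown mean $\mu_e$. The agent knows $N,M,K,T$, and knows that
$$\mu_{i,1}\ge\mu_{i,2}\ge\dots\ge\mu_{i,M}\qquad\text{for every }i.$$

In round $t$, the agent sees a *context* $A_t$, which is a set of at least $K$ eligible items. It plays a $K$-element set $Z_t\subseteq A_t$ and observes the rewards $r_t(e)$ for $e\in Z_t$. Rewards are independent across items and rounds. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big[\max_{Z\subseteq A_t,\,|Z|=K}\sum_{e\in Z}\mu_e-\sum_{e\in Z_t}\mu_e\Big].$$
If all items are always eligible, this is the additive regret objective of Chowdhury et al. [2023].

**Adversarial contexts.** The set $A_t$ may depend on the means and on earlier rounds. We write $R_T^{\rm adv}$ for the minimax regret.

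**I.i.d. contexts.** The sets $A_t$ are drawn independently from one unknown distribution, independently of the rewards. We write $R_T^{\rm iid}$ for the minimax regret.

Logarithms are natural, and $\lesssim,\gtrsim$ hide universal constants. Our standing assumption is
$$T\ge N^2K^2L.\tag{1}$$
We will use the relations
$$\Phi_0\le\Phi_1\le T,\qquad \Phi_2^5=\Phi_0^3\,N^2MT\ge\Phi_0^3\Phi_3^2.\tag{2}$$

## 3 LOWER BOUNDS

In this section, we describe the hard instances and bound the regret of every algorithm on them.

### 3.1 CONSTRUCTION

Informally, we move up all the lists together. At each step a few lists become good, and the agent has to find them. We then withdraw those lists and move up again. Learning that a list was bad at one rank says nothing about the next rank, so the search restarts.

Fix positive integers $m,h,p$ with $p\le N/2$, and put
$$g=\min\{K,\lfloor N/(2p)\rfloor\},\qquad s=\lfloor N/g\rfloor,\qquad b=\lceil K/g\rceil.$$
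Then
$$s\ge2p,\qquad K\le gb\le2K,\qquad \frac sb\ge\frac N{4K},\qquad b\le\max\Big\{1,\frac{8Kp}N\Big\}.\tag{3}$$
We require
$$mb\big((p+1)^h-1\big)\le M,\qquad mhp\le T.\tag{4}$$
Set
$$\ell=\Big\lfloor\frac T{mhp}\Big\rfloor,\qquad \delta=\min\Big\{\frac1{2m},\ 10^{-3}\sqrt{\frac N{8K\ell}}\Big\}.$$

**Means.** Form $g$ disjoint groups of $s$ lists. At the top of each such list place $m$ *tiers*, numbered $0,\dots,m-1$ from worst to best. Each tier consists of *blocks* of $b$ items, numbered $1,\dots,(p+1)^h-1$ from worst to best. All remaining items have mean zero and are never eligible.

In tier $l$, each list has a cut $\kappa\in\{0,\dots,(p+1)^h-1\}$. Blocks numbered at most $\kappa$ are *bad*, with Bernoulli rewards of mean $1/4+l\delta$. The others are *good*, with Bernoulli rewards of mean $1/4+(l+1)\delta$. Every choice of cuts respects the rankings.

Write each cut in base $p+1$ as $d_1\dots d_h$, most significant digit first. Independently for each tier, digit position $u$ and group, draw a uniformly random sequence of $p$ distinct lists of the group. The $\phi$-th list in the sequence gets $d_u=\phi-1$. The other lists get $d_u=p$.

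**Contexts.** For each triple $(l,u,\phi)$ with $0\le l<m$, $1\le u\le h$ and $1\le\phi\le p$, in lexicographic order, run a *phase* of $\ell$ rounds. In this phase, each list with $d_u\ge\phi-1$ offers the block of tier $l$ whose number has digits
$$d_1\dots d_{u-1}\,\phi\,0\dots0.$$
Nothing else is eligible. This block is good exactly when $\phi>d_u$, so exactly one offered block in each group is good. Leftover rounds repeat the last context.

### 3.2 CUMULATIVE REGRET

**Theorem 3.1** (Lower bounds). *Under (1),*
$$R_T^{\rm adv}\gtrsim\frac{\Phi}{(\log T)^{1/3}},\qquad R_T^{\rm iid}\gtrsim\min\{\Phi_0,\Phi_3\}.$$
*The first bound holds even for context sequences fixed before play. The second holds even if the context distribution is known.*

**Comparison with prior work.** Without contexts, Theorem 3.2 of Chowdhury et al. [2023] gives regret $O(NK^2\log T/\Delta)$ when its gaps are at least $\Delta\in(0,1]$. No such bound survives eligibility. Take $h=p=1$, $m=\lfloor(KT/N)^{1/3}\rfloor$ and $M=mK$. Every suboptimal slate loses at least $\delta\asymp(N/(KT))^{1/3}$, yet Lemma 3.3 below gives regret $\gtrsim N/\delta^2$, even for i.i.d. contexts.

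Moreover, if $K\le N$ and $T\ge KM^3/N$, then $\min\{\Phi_0,\Phi_3\}=\sqrt{KNMT}$. In this range, correct rankings improve the worst-case regret by at most logarithmic factors.

#### 3.2.1 Proof

We first analyze one phase, using a truncated form of the change-of-measure argument of Auer et al. [2002].

**Lemma 3.2.** *Suppose that for $\ell$ rounds, each of $g$ groups offers $s'\ge2$ blocks of $b$ items, where $K\le gb\le2K$. Independently in each group, one uniformly random block has Bernoulli$(v+\delta)$ rewards and the others have Bernoulli$(v)$ rewards, where $1/4\le v<v+\delta\le3/4$. If $\delta^2\le10^{-6}s'/(b\ell)$, then every agent has expected regret at least $\delta K\ell/4$.*

*Proof.* Fix a group. Let $Y$ count the plays in this group, and let $X$ count the plays in its good block. Stop the experiment just before drawing the rewards of the first round that takes the group's count above $16b\ell$. Let $\bar X_a$ count the plays of block $a$ in completed rounds. Then $\bar X_a\le b\ell$ and $\bar Y:=\sum_a\bar X_a\le16b\ell$.

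Let $P_a$ be the law of the stopped experiment when $a$ is good. Let $P_0$ be its law when this group has no good block. The other groups keep their random good blocks. By the chain rule,
$$\mathrm{KL}(P_0\|P_a)\le6\delta^2\,\mathbb E_0\bar X_a.$$
Pinsker's and Jensen's inequalities give
$$\varepsilon:=\frac1{s'}\sum_a\mathrm{TV}(P_0,P_a)\le\sqrt{48\delta^2b\ell/s'}\le\frac1{144}.$$
Write $\bar X$ for the stopped count of the good block. Changing measure twice,
$$\mathbb E\bar X\le\frac{\mathbb E_0\bar Y}{s'}+b\ell\varepsilon\le\frac{\mathbb EY+16b\ell\varepsilon}2+b\ell\varepsilon\le\frac{\mathbb EY}2+\frac{b\ell}{16}.$$
Also, $X-\bar X\le b\ell\,\mathbf 1\{Y>16b\ell\}\le Y/16$.

The counts $Y$ sum to $K\ell$ over the groups. Hence the expected number of good plays is at most $9K\ell/16+gb\ell/16\le11K\ell/16$. At least $K$ good items are eligible, so each bad play costs $\delta$. ∎

**Lemma 3.3.** *Under (4),*
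$$R_T^{\rm adv}\gtrsim\min\big\{KT/m,\ \sqrt{NKT\,mhp}\big\}.$$
*If $h=p=1$, the same bound holds for $R_T^{\rm iid}$.*

*Proof.* At the start of phase $(l,u,\phi)$, condition on which lists were good in all earlier phases. This determines the earlier contexts, the earlier reward laws and the current context. The currently good lists remain independent of each other and of the agent's history. Each is uniform among $s'=s-\phi+1\ge\max\{2,s/2\}$ candidates.

By (3), $s'/b\ge N/(8K)$, so Lemma 3.2 applies. Summing over phases gives average regret at least $\delta KT/8$, and some realization of the cuts attains this value.

If $h=p=1$, each tier has one context, which does not depend on the cuts. Draw the tier uniformly in each round. A given tier occurs at least $\ell=\lfloor T/m\rfloor$ times with probability at least $1/2$, because a binomial median is at least the floor of the mean. Condition on the sequence of tiers and on the cuts of the other tiers. Rounds of other tiers then act as internal randomness of the agent, and Lemma 3.2 applies to the first $\ell$ occurrences of the given tier. Summing over tiers gives regret at least $\delta KT/16$. ∎

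*Proof of Theorem 3.1.* Take any $0<\Psi\le\min\{(NKT)^{2/3},\Phi_2,\Phi_3\}$, and put
$$Q=\frac{\Psi^2}{NKT},\qquad m_0=\frac{KT}\Psi,\qquad p_0=\frac Q{m_0}=\Big(\frac\Psi{\Phi_0}\Big)^3.$$
Since $\Psi\le T$, we have $m_0\ge1$ and $Q\le T$. The three upper bounds on $\Psi$ give, respectively,
$$p_0\le N,\qquad Qp_0K/N\le M,\qquad Q\max\{1,K/N\}\le M.\tag{5}$$
Choose $h=1$, $p=\lceil p_0/32\rceil$ and $m=\max\{1,\lfloor Q/(32p)\rfloor\}$. Then $p\le N/2$, $m\le m_0$ and $mp\ge Q/64$.

We check (4). It is immediate if $m=p=1$. If $m\ge2$, then $mp\le Q/32$. If $m=1$ and $p\ge2$, then $mp\le p_0/16\le Q/16$. In both of these cases $mp\le T$. Using (3), (5) and $p\le\max\{1,p_0\}$, we also get
$$mpb\le\tfrac12Q\max\{1,\ K/N,\ p_0K/N\}\le M.$$
Lemma 3.3 now gives $R_T^{\rm adv}\gtrsim\Psi$.

By (2), the choice $\Psi=\min\{\Phi_0,\Phi_3\}$ is allowed. It has $p=1$, which proves the i.i.d. bound. If $M\le T^2$, then $L\lesssim\log T$, and the largest allowed $\Psi$ proves the adversarial bound.

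If $M>T^2$, choose instead
$$p=\lfloor N/2\rfloor,\qquad h=\Big\lfloor\frac{\log M}{2\log N}\Big\rfloor,\qquad m=\Big\lfloor\Big(\frac{KT}{N^2h}\Big)^{1/3}\Big\rfloor.$$
Here $1\le h\le L$ and $h\gtrsim L/\log T$, and $m\ge1$ by (1). Condition (4) follows from
$$(p+1)^h\le\sqrt M,\qquad mb\le K(KT)^{1/3}\le T\le\sqrt M,\qquad mhp\le(NKh^2T)^{1/3}\le T.$$
Lemma 3.3 gives $R_T^{\rm adv}\gtrsim(N^2K^2T^2h)^{1/3}\gtrsim\Phi_1/(\log T)^{1/3}$. ∎

## 4 ADVERSARIAL CONTEXTS: A MATCHING UPPER BOUND

In this section, we show that all three regimes of Theorem 3.1 are tight up to powers of $\log T$.

### 4.1 ALGORITHM

The algorithm estimates each list, raises the estimate by a random boost, and caps the result by an upper confidence bound. The boost finds lists that have become good. The cap limits exploration of items already shown to be poor. The parameters satisfy $0<\beta\le\delta\le1/K$.

**Pooled confidence bounds.** A *window* is an interval of ranks in one list. Let $n_t(W)$ and $\bar r_t(W)$ be the number and average of the rewards observed in window $W$ before round $t$. With $\Lambda=\log(2NMKT)$, set
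$$U_t(i,j)=\min\Big\{1,\ \min_W\Big(\bar r_t(W)+\sqrt{\Lambda/n_t(W)}\Big)\Big\},\tag{6}$$
where $W$ ranges over windows of list $i$ within ranks $1,\dots,j$ that have $n_t(W)\ge1$.

**Threshold estimates.** Let $\Theta=\{\delta,2\delta,\dots\}\cap(0,1]$. For each list $i$, threshold $\theta\in\Theta$ and cut $k\in\{0,\dots,M\}$, define
$$\omega_t^{i,\theta}(k)=\exp\Big(\delta\sum_{t'<t}\ \sum_{j\le k:\,(i,j)\in Z_{t'}}\big(r_{t'}(i,j)-\theta\big)\Big).$$
Then put
$$q_{t,\theta}(i,j)=\frac{\sum_{k\ge j}\omega_t^{i,\theta}(k)}{\sum_{k\ge0}\omega_t^{i,\theta}(k)},\qquad \hat\mu_t(e)=\delta\sum_{\theta\in\Theta}q_{t,\theta}(e).$$

**Algorithm 1: Boosted Pooled UCB.** In each round $t$:

1. For each list $i$, draw $\zeta_{t,i}$ uniformly from $(0,1]$, independently, and set $\xi_{t,i}=\min\{1,\beta/\zeta_{t,i}\}$.
2. Give each item $e$ of list $i$ the index $I_t(e)=\min\{U_t(e),\ \hat\mu_t(e)+3\delta+\xi_{t,i}\}$.
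3. Play the $K$ eligible items of largest index, breaking ties in favor of the lexicographically smaller $(i,j)$.

We call the variant with $I_t=U_t$ *Pooled UCB*. Both indices are nonincreasing along each list, so both algorithms play a prefix of each list's eligible items.

### 4.2 CUMULATIVE REGRET

**Theorem 4.1** (Adversarial contexts). *Under (1), $R_T^{\rm adv}\lesssim\Phi\log^2T$. With $\delta=\Phi/(KT)$, this bound is attained by*

- *Algorithm 1 with $\beta=\delta/N$, if $\Phi=\Phi_1$;*
- *Algorithm 1 with $\beta=N/(\delta^2KT)$, if $\Phi=\Phi_2$;*
- *Pooled UCB, if $\Phi=\Phi_3$.*

**Comparison with prior work.** The generic bounds of Section 1.2 are $K^{1/3}\Phi_1$ and $\sqrt{KNMT}$. Up to logarithms, Theorem 4.1 improves the first by $K^{1/3}$ and the second by $\sqrt{\max\{1,K/N\}}$. It improves further in the middle regime.

#### 4.2.1 Proof

We first bound the estimation error in excess of $3\delta$. Let $d_t(e)=(|\hat\mu_t(e)-\mu_e|-3\delta)_+\in[0,1]$.

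**Lemma 4.2.** $\ \mathbb E\sum_t\sum_{e\in Z_t}d_t(e)^2\le32NL/\delta$.

*Proof.* Call $\theta$ *far* from $e$ if $|\mu_e-\theta|\ge\delta$. Put $\varepsilon_{t,\theta}(e)=|q_{t,\theta}(e)-\mathbf 1\{\mu_e\ge\theta\}|$.

Fix $i$ and $\theta$, and drop them from the weights. The items with mean at most $\theta-\delta$ are those of rank greater than some $k_0$. The potential
$$F_t=\log\sum_{k\ge k_0}\frac{\omega_t(k)}{\omega_t(k_0)}$$
is nonnegative, and $F_1\le L$. Let $\pi_t$ be the distribution proportional to $\omega_t$ on $\{k\ge k_0\}$, and let
$$D_t(k)=\sum_{k_0<j\le k:\,(i,j)\in Z_t}(\theta-\mu_{i,j})\in[0,K].$$
For each item in this sum, Hoeffding's lemma gives
$$\mathbb E\exp\big(\delta(r_t(e)-\theta)\big)\le\exp\big(-\delta(\theta-\mu_e)+\delta^2/8\big)\le\exp\big(-\delta(\theta-\mu_e)/2\big).$$
Condition on the past and on $Z_t$. By Jensen's inequality, independence of the rewards, and $\delta K\le1$,
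$$\mathbb E[F_{t+1}-F_t]\le\log\sum_k\pi_t(k)\exp\big(-\delta D_t(k)/2\big)\le-\frac\delta4\sum_k\pi_t(k)D_t(k).$$
For $j>k_0$ we have $\pi_t(\{k\ge j\})\ge q_{t,\theta}(i,j)=\varepsilon_{t,\theta}(i,j)$. Telescoping, the expected sum of $|\mu_e-\theta|\,\varepsilon_{t,\theta}(e)$ over plays of these items is at most $4L/\delta$.

The items with mean at least $\theta+\delta$ occupy ranks $1,\dots,k_1$ for some $k_1$. The same argument applies to them with the potential $\log\sum_{k\le k_1}\omega_t(k)/\omega_t(k_1)$. Summing over the at most $N/\delta$ pairs $(i,\theta)$,
$$\mathbb E\sum_t\sum_{e\in Z_t}\sum_{\theta\text{ far}}|\mu_e-\theta|\,\varepsilon_{t,\theta}(e)\le8NL/\delta^2.\tag{7}$$

Now fix $t$ and $e$. Rounding $\mu_e$ down to a multiple of $\delta$ costs at most $\delta$, and at most two thresholds are not far. So $d_t(e)\le\delta\sum_{\theta\text{ far}}\varepsilon_{t,\theta}(e)$. Order the far thresholds by distance from $\mu_e$, with errors $\varepsilon_1,\varepsilon_2,\ldots\in[0,1]$. The $n$-th has distance at least $n\delta/2$. Hence
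$$d_t(e)^2\le2\delta^2\sum_nn\varepsilon_n\le4\delta\sum_{\theta\text{ far}}|\mu_e-\theta|\,\varepsilon_{t,\theta}(e).$$
Combining this with (7) proves the lemma. ∎

Next we split the regret of a round into missed items and overrated items. Call $e$ a *candidate* if it is the $a$-th eligible item of its list for some $a\le K$. Its *price* $c_t(e)$ is the $(K-a+1)$-th largest index among eligible items of the other lists, or $-\infty$ if there are too few. A candidate is played whenever $I_t(e)>c_t(e)$, and its price does not depend on its own list's boost. Define also
$$V_{t,i}=\sup_{x\le y}\ (y-x)\cdot\#\{e\in Z_t\text{ in list }i:\ \mu_e\le x,\ I_t(e)\ge y\}.$$

**Lemma 4.3.** *The regret of round $t$ is at most*
$$2\sum_{\text{candidates }e\notin Z_t}(\mu_e-c_t(e))_+\ +\ 2(1+\log K)\sum_iV_{t,i}.$$

*Proof.* Let $Z^*$ be the optimal slate under the same tie-breaking rule. Both $Z_t$ and $Z^*$ consist of eligible prefixes, so no list meets both $Z_t\setminus Z^*$ and $Z^*\setminus Z_t$.

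Let $e_1,\dots,e_n$ be the items of $Z^*\setminus Z_t$, best first. Let $x_1\le\dots\le x_n$ be the means, and $y_1\le\dots\le y_n$ the indices, of the items of $Z_t\setminus Z^*$, sorted separately. The regret is
$$\sum_k(\mu_{e_k}-x_k)\le2\sum_k(\mu_{e_k}-y_k)_++\sum_k(y_{\lceil k/2\rceil}-x_k)_+,$$
where we added and subtracted $y_{\lceil k/2\rceil}$ and used $\mu_{e_k}\le\mu_{e_{\lceil k/2\rceil}}$.

The candidate $e_k$ is the $k'$-th unplayed eligible item of its list for some $k'\le k$. Its price is therefore the $k'$-th smallest index among the played items of the other lists. These items include all of $Z_t\setminus Z^*$, so $c_t(e_k)\le y_{k'}\le y_k$. This bounds the first sum.

Among the $k$ items with means $x_1,\dots,x_k$, at least $k/2$ have index at least $y_{\lceil k/2\rceil}$. Thus $(y_{\lceil k/2\rceil}-x_k)_+\le(2/k)\sum_iV_{t,i}$. Summing over $k\le K$ bounds the second sum. ∎

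*Proof of Theorem 4.1.*

**Confidence event.** Order the plays in a window by time, and within a round by rank. Their centered rewards are martingale differences, each confined to an interval of length one. Apply the Azuma–Hoeffding inequality with a union bound over at most $NM^2$ windows and $KT$ sample sizes. We obtain an event $\mathcal E$, of probability at least $1-1/(KT)$, on which
$$\mu_{i,j}\le U_t(i,j)\le\mu_{i,j'}+2\sqrt{\Lambda/n_t(W)}\tag{8}$$
for all $t$, all $i$, and all windows $W=[j',j]$ of list $i$. The complement of $\mathcal E$ contributes at most $1$ to the regret.

**Missed items.** Fix a candidate $e$ of list $i$. Condition on a history with $U_t\ge\mu$, on $A_t$, and on the other lists' boosts. We may assume $c_t(e)<\mu_e$, since otherwise $e$ contributes nothing. Write $d=d_t(e)$.

If $\xi_{t,i}\ge d$, then $I_t(e)\ge\mu_e$ and $e$ is played. So $e$ is always played when $d\le\beta$, and otherwise it is played with probability at least $\beta/d$. If it is not played, then $c_t(e)\ge I_t(e)\ge\mu_e-d$. Its expected contribution is therefore at most $d^2\,\mathbb P(e\in Z_t)/\beta$. By Lemma 4.2,
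$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\sum_{\text{candidates }e\notin Z_t}(\mu_e-c_t(e))_+\Big]\le\frac{32NL}{\delta\beta}.\tag{9}$$

**Overrated items.** We bound $V_{t,i}$ in two ways. The definition of the index gives
$$V_{t,i}\le\sum_{e\in Z_t\text{ in list }i}\big(6\delta+d_t(e)+\xi_{t,i}\big).\tag{10}$$

For the second bound, let $f_{t,i}$ count the items of list $i$ first played in round $t$. Let $P_{t,i}$ be the sum of $1/n_t(e)$ over its other items in $Z_t$. Fix $x\le y$, and let $H$ be the previously played items counted in the definition of $V_{t,i}$. If $H$ is nonempty, let $W$ be the window it spans.

On $\mathcal E$, (8) gives $y-x\le2\sqrt{\Lambda/n_t(W)}$. Cauchy–Schwarz gives $|H|^2\le n_t(W)P_{t,i}$. Each new item contributes at most $1$, so
$$V_{t,i}\le f_{t,i}+2\sqrt{\Lambda P_{t,i}}.$$
Now $\sum_{t,i}f_{t,i}\le NM$ and $\sum_{t,i}P_{t,i}\le NM(1+\log T)$. Hence, on $\mathcal E$, every set $S$ of pairs $(t,i)$ satisfies
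$$\sum_{(t,i)\in S}V_{t,i}\lesssim NM+\sqrt{\Lambda NM|S|\log T}.\tag{11}$$

**Combining the bounds.** Since $d\le\delta+d^2/\delta$ and $\beta\le\delta$, Lemma 4.2 bounds the expected total of the terms $d_t(e)$ in (10) by $\delta KT+32NL/(\delta\beta)$.

We may use (10) for all pairs, noting that $\mathbb E\xi_{t,i}=\beta(1+\log(1/\beta))$. Alternatively, we may use (11) for $S=\{(t,i):\xi_{t,i}>\delta\}$, which has $\mathbb E|S|\le NT\beta/\delta$, and (10) for the remaining pairs. With (9) and Lemma 4.3, this gives
$$R_T\lesssim1+\log T\,\Big[\delta KT+\frac{NL}{\delta\beta}+\min\Big\{NKT\beta\Big(1+\log\frac1\beta\Big),\ NM+N\sqrt{\frac{\Lambda MT\beta\log T}\delta}\Big\}\Big].\tag{12}$$

**Tuning.** By (2), $\delta=\Phi/(KT)\le1/K$.

If $\Phi=\Phi_1$ and $\beta=\delta/N$, then $\delta KT=NL/(\delta\beta)=NKT\beta=\Phi_1$, and $\log(1/\beta)\lesssim\log T$. The claim follows from (12).

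In the other two cases, $\Phi\le T$ forces $M\le T^2$, so $L,\Lambda\lesssim\log T$.

If $\Phi=\Phi_2$, then (2) gives $\beta/\delta=(\Phi_0/\Phi_2)^3\le1$. Moreover,
$$\frac{NL}{\delta\beta}=L\Phi_2,\qquad N\sqrt{\frac{MT\beta}\delta}=\Phi_2,\qquad NM=\frac{\Phi_2^5}{N^2K^2T^3}\le\frac{\Phi_2\Phi_1^3T}{N^2K^2T^3}=L\Phi_2.$$
The claim again follows from (12).

Finally, consider Pooled UCB whenever $\Phi_3\le T$. On $\mathcal E$, every unplayed candidate has $c_t(e)\ge U_t(e)\ge\mu_e$, so missed items contribute nothing. Apply (11) to the at most $\min\{N,K\}T$ pairs $(t,i)$ for which list $i$ is played in round $t$. Since $NM\le\Phi_3^2/T\le\Phi_3$, Lemma 4.3 gives $R_T\lesssim\Phi_3\log^2T$. ∎

## 5 I.I.D. CONTEXTS: A MATCHING UPPER BOUND

In this section, we show that the extra cost of repeated searches does not arise with i.i.d. contexts.

### 5.1 ALGORITHM

Keep only the first $K$ eligible items of each list. This leaves at most $NK$ items in a round and preserves the optimal reward. Let $\lambda=\log(NKT)$ and $J=\lceil12(2+\lambda)\rceil$.

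Time is divided into stages $a=0,1,\dots$, and stage $a$ consists of $J$ epochs of length $2^a$. During epoch $k$, item $e$ has a fixed interval $[B_k(e),U_k(e)]$ of width $w_k(e)$. All intervals start as $[0,1]$.

**Algorithm 2: Perturbed Pooled UCB.** In epoch $k$:

1. In each round, draw independent standard exponential variables $\xi_e$. Play the $K$ eligible items with largest $I_k(e)=U_k(e)+(1+\xi_e)w_k(e)$, breaking ties in a fixed order.
2. At the end, compute the upper bounds (6) from this epoch's data, with $3\lambda$ in place of $\Lambda$. Compute lower bounds symmetrically: for rank $j$, take the maximum of $0$ and all $\bar r(W)-\sqrt{3\lambda/n(W)}$ over sampled windows within ranks $j,\dots,M$.
3. Intersect each interval with these bounds. If the intersection is empty, keep the old interval.

Unlike Algorithm 1, this algorithm may play sets that are not prefixes.

### 5.2 CUMULATIVE REGRET

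**Theorem 5.1** (I.i.d. contexts). *Under (1), Algorithm 2 has regret $R_T\lesssim\Phi_0\log^2T$ for i.i.d. contexts. Consequently,*
$$R_T^{\rm iid}\lesssim\min\{\Phi_0,\Phi_3\}\log^2T.$$

**Comparison with prior work.** The bound for Algorithm 2 does not involve $M$. This feature of Chowdhury et al. [2023] thus survives i.i.d. eligibility, at the cost of a $T^{2/3}$ rate. Theorem 3.1 shows that this cost is necessary. It also shows that a dependence on $M$ remains under adversarial contexts.

#### 5.2.1 Proof

If $\Phi_3\le\Phi_0$, then $\Phi_3\le T$, and Section 4.2.1 gives regret $\lesssim\Phi_3\log^2T$ for Pooled UCB. So it suffices to analyze Algorithm 2.

By (1), $\lambda,J\lesssim\log T$. For the analysis, complete the last stage $a^*$. Then $J2^{a^*}\le T+J\lesssim T$, and all epoch lengths satisfy $\ell_k\le T$.

**Confidence event.** The slates of an epoch do not depend on that epoch's rewards. Given the slates, windows cut out at most $(KT)^2$ distinct nonempty sets of observations. By Hoeffding's inequality, except with probability $2(KT)^{-4}$, every window average in the epoch is within its confidence radius of its conditional mean.

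Let $\mathcal E$ be the event that this holds in all epochs. Its complement contributes $O(1)$ regret. On $\mathcal E$, every interval contains its item's mean.

**A potential.** Let $x_k(e)$ be the probability of playing $e$ in a round of epoch $k$, given the intervals. Then $\sum_ex_k(e)=K$. For a vector $I$, write $\mathrm{top}(I)$ for the sum of its $K$ largest eligible entries. Define
$$G_k=\mathbb E_{A,\xi}\big[\mathrm{top}(I_k)-\mathrm{top}(\mu)\big],\qquad D_k=\sum_ex_k(e)w_k(e),\qquad S_k=\sum_ex_k(e)w_{k+1}(e),$$
where the expectation is over a fresh context and fresh perturbations.

On $\mathcal E$ we have $I_k\ge\mu$. So both $G_k$ and the per-round expected regret are nonnegative and, writing $Z$ for the slate played, at most
$$\mathbb E_{A,\xi}\sum_{e\in Z}(I_k(e)-\mu_e)\le(2+\lambda)D_k+1/T.\tag{13}$$
Here we used $I_k(e)-\mu_e\le(2+\xi_e)w_k(e)$ and $\mathbb E(\xi_e-\lambda)_+=1/(NKT)$.

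Put $u=w_k-w_{k+1}$. The intervals are nested, so $0\le u\le w_k$, and $I_{k+1}\le I_k-u$ under the same perturbations. If $Z'$ is the slate selected by $I_k-u$, then
$$\mathrm{top}(I_k)-\mathrm{top}(I_{k+1})\ge\sum_{e\in Z'}u(e).$$
An item selected by $I_k$ is also selected by $I_k-u$ once its own perturbation is increased by $1$. The exponential density changes by a factor $\exp(-1)>1/3$ under this shift. Hence $\mathbb P(e\in Z')\ge x_k(e)/3$, and
$$G_k-G_{k+1}\ge(D_k-S_k)/3\ge0.\tag{14}$$

Let $\Omega_a$ be the sum of $D_k$ over stage $a$. Since $G_k$ is nonincreasing, (13) bounds its value at the start of stage $a\ge1$ by $(2+\lambda)\Omega_{a-1}/J+1/T$. Summing (14) over the stage gives, on $\mathcal E$,
$$\Omega_a\le\frac{\Omega_{a-1}}4+\frac3T+\sum_{k\text{ in stage }a}S_k.$$
Multiply by $2^a$, sum over $a$, and use $\Omega_0\le JK$. This yields $\sum_k\ell_kD_k\lesssim JK+\sum_k\ell_kS_k$. With (13),
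$$R_T\lesssim\log T\,\Big(JK+\sum_k\ell_k\,\mathbb E[\mathbf 1_{\mathcal E}S_k]\Big).\tag{15}$$

**Widths after one epoch.** Condition on the start of epoch $k$. Write $\ell=\ell_k$ and $n=(K\ell/N)^{2/3}$.

For $e=(i,j)$, take the shortest window $[j',j]$ of $x_k$-mass at least $n/\ell$, and set $\mu_e^+=\mu_{i,j'}$. If there is no such window, set $\mu_e^+=1$. Define $\mu_e^-$ symmetrically from a window starting at $j$, with default value $0$.

The number of plays in such a window is a sum of $\ell$ independent variables in $[0,K]$, with total mean at least $n$. By Chebyshev's inequality, it is below $n/2$ with probability at most $4K/n$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}w_{k+1}(e)]\le\mu_e^+-\mu_e^-+4\sqrt{6\lambda/n}+8K/n.$$

Fix a list and $\theta\in[0,1]$, and let $j_0$ be the first rank with mean at most $\theta$. If $e=(i,j)$ satisfies $\mu_e\le\theta<\mu_e^+$, then $j\ge j_0$ and the window $[j_0,j]$ has mass less than $n/\ell$. So all such items together have mass at most $n/\ell$. Integrating over $\theta$, and arguing symmetrically for $\mu^-$, gives
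$$\sum_ex_k(e)(\mu_e^+-\mu_e^-)\le2Nn/\ell.$$
It follows that
$$\ell\,\mathbb E[\mathbf 1_{\mathcal E}S_k]\lesssim Nn+K\ell\sqrt{\lambda/n}+K^2\ell/n\lesssim\sqrt\lambda\,(NK^2\ell^2)^{1/3}+(N^2K^4\ell)^{1/3}.$$

Each dyadic length occurs $J$ times, and the largest is $O(T/J)$. Also, $N^2K^4T\le\Phi_0^3$ by (1). Hence
$$\sum_k\ell_k\,\mathbb E[\mathbf 1_{\mathcal E}S_k]\lesssim\big(J^{1/3}\sqrt\lambda+J^{2/3}\big)\Phi_0\lesssim\Phi_0\log T.$$
Substituting into (15) and using $K\le\Phi_0$ completes the proof. ∎

## 6 CONCLUSIONS AND FUTURE WORK

We determined, up to powers of $\log T$, the minimax regret of categorized bandits in which user context restricts eligibility. The results assume independent rewards and $T\ge N^2K^2\log(3M)$. Logarithmic gap-dependent guarantees of the context-free form do not extend to this model. Adversarial contexts create a $T^{3/5}$ regime and, for long lists, cost a factor $N^{1/3}$ over i.i.d. contexts.

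We leave three questions open: i) What are the rates for shorter horizons, or for rewards that are correlated within a slate? ii) Can one algorithm attain both the adversarial and the i.i.d. rate? iii) Our i.i.d. instance correlates the eligible items of different lists. If the lists are filtered independently, is regret of order $\sqrt{NKT}$ achievable up to logarithms?
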